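# An Exact Consistency Condition for Surrogate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate loss is consistent for a discrete prediction task exactly when some link function makes it calibrated. Khurana, Thilagar, Kimpara and Frongillo showed that strong indirect elicitation (strong IE) guarantees such a link for convex differentiable surrogates with compact sets of minimizers, and that it is also necessary under strong convexity. We introduce *closed IE*, a condition on optimal loss vectors and their limits, and prove that it is equivalent to calibration for every surrogate that is bounded below. We do not assume convexity, differentiability or the existence of minimizers. The proof yields a link that is optimal up to a sharp constant. As consequences, we remove compactness from the strong IE theorem, extend the equivalence of IE and calibration from dimension one to Jacobians of constant rank, and characterize linear regret bounds. Finally, we show that every calibrated polyhedral surrogate can be smoothed without raising its dimension. We also construct smooth convex surrogates of dimension at most four for $n$-class classification with abstention cost at most $1/2$, improving on $\lceil\log_2 n\rceil$.

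## 1 Introduction

Discrete target losses are hard to minimize, so a learner usually minimizes a *surrogate loss* and converts its output to a target report through a *link*. With finitely many labels, this procedure is statistically consistent if and only if it is *calibrated* (Bartlett et al., 2006; Tewari and Bartlett, 2007; Ramaswamy and Agarwal, 2016). A direct proof of calibration must find a link and then control it on all nearly optimal reports.

*Indirect elicitation* (IE) concerns only the exactly optimal reports. It is equivalent to calibration for polyhedral surrogates (Finocchiaro et al., 2024). Khurana et al. (2025) showed that this equivalence fails for differentiable surrogates, and proposed *strong IE* in its place. Neither condition is exact, since IE is too weak in general and strong IE excludes all polyhedral surrogates and some smooth ones. The strong IE theorem also needs compact sets of minimizers, which rules out the squared hinge and logistic losses. Khurana et al. leave both unbounded and unattained minimizers open. *Does a single condition on optimal reports decide calibration for all surrogates?* We show that one does.

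**Theoretical Contributions.** A surrogate report that is optimal in the interior of a target cell must be linked to that cell. Closed IE asks that every limit of these forced reports still have its level set inside the cell. Our main result is that this is the only obstruction to calibration (Theorem 1). The table compares it, and two of its consequences, with the earlier theorems.

| Conclusion | Hypotheses in Khurana et al. (2025) | Hypotheses here |
|---|---|---|
| Exact condition for calibration | strongly convex, differentiable | bounded below (Theorem 1) |
| Strong IE implies calibration | convex, differentiable, compact minimizers | minimizers exist (Theorem 2) |
| IE implies calibration (convex, differentiable) | $d=1$, compact minimizers | any $d$, constant rank, compact minimizers; or $d=1$, minimizers exist at full support (Theorem 3) |

The same argument determines which surrogates admit linear regret bounds (Theorem 4).

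**Significance for Design.** Our conditions certify a surrogate without first guessing its link. We use them to show that mollification preserves the calibration of polyhedral surrogates, along with a linear regret bound (Theorem 5). We then treat $n$-class classification with abstention cost $\alpha$ (Theorem 6). For $n\ge3$ and $\alpha<1/2$, the least dimension of a convex calibrated surrogate is exactly two. For $\alpha=1/2$, it is at most four. The best earlier bound we know is $\lceil\log_2 n\rceil$ (Ramaswamy et al., 2015).

**Related Work.** The closest work is Khurana et al. (2025), whose setting and notation we adopt. For the 0-1 loss, exact conditions are known for margin losses (Bartlett et al., 2006) and for symmetric multiclass losses (Tewari and Bartlett, 2007). For general targets, Ramaswamy and Agarwal (2016) give a necessary condition and a different sufficient one. Our level sets at limit points are a form of their positive normal sets of sequences. Nowak-Vila et al. (2019) express the calibration functions of smooth surrogates through Bregman divergences, and our gap functions extend that idea.

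Linear regret bounds are known for polyhedral surrogates (Frongillo and Waggoner, 2021) and for specially built smooth ones (Cao et al., 2025; Mohri and Zhong, 2026). From Cao et al. we borrow the device of attaching a mixture of target reports to each surrogate report and linking to a report of large weight. They obtain the mixture from an infimal convolution built into their loss. We show that a suitable mixture exists for every surrogate.

## 2 Background and Preliminaries

### 2.1 Losses, Links and Regret

The labels are $[n]$ and the target reports are $\mathcal R=[k]$, with $n,k\ge2$. We write $\Delta_n$ for the probability simplex and $\Delta_n^\circ$ for its points of full support. The **target loss** $\ell:\mathcal R\to\mathbb R^n$ is assumed to be non-redundant, meaning that each report is uniquely optimal for some distribution.

A **surrogate** is any map $L:\mathcal U\to\mathbb R^n$ that is bounded below, where $\mathcal U$ is a nonempty set. After adding a constant, we may take $L\ge0$. When we call $L$ convex, differentiable or polyhedral, we mean that $\mathcal U=\mathbb R^d$ and that each component has this property. A **link** is a map $\psi:\mathcal U\to\mathcal R$.

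The Bayes risks are $H(p)=\inf_u\langle p,L(u)\rangle$ and $H_\ell(p)=\min_r\langle p,\ell(r)\rangle$. The regrets of a loss vector, a surrogate report and a target report are
$$R(z,p)=\langle p,z\rangle-H(p),\qquad R_L(u,p)=R(L(u),p),\qquad R_\ell(r,p)=\langle p,\ell(r)\rangle-H_\ell(p).$$

Khurana et al. work throughout with differentiable surrogates that satisfy the following assumption. We impose it only where stated.

**Assumption 1.** $L$ is convex, and each component has a nonempty compact set of minimizers.

### 2.2 Elicitation and Calibration

Let $\gamma(p)=\{r:R_\ell(r,p)=0\}$ and $\Gamma(p)=\{u:R_L(u,p)=0\}$. Their level sets are $\gamma_r=\{p:r\in\gamma(p)\}$ and $\Gamma_u=\{p:u\in\Gamma(p)\}$. The **open cells** and **walls** of the target are
$$\gamma_r^\circ=\{q\in\Delta_n^\circ:\gamma(q)=\{r\}\},\qquad W_{rs}=\{q\in\Delta_n^\circ:\gamma(q)=\{r,s\}\}\quad(r\ne s).$$
The wall $W_{rs}$ is orthogonal to $b_{rs}:=\ell(r)-\ell(s)$. By non-redundancy, $\gamma_r$ is the closure of $\gamma_r^\circ$.

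**Definition 1 (Calibration).** Let $\delta_\psi(p)=\inf\{R_L(u,p):\psi(u)\notin\gamma(p)\}$, with $\inf\emptyset=\infty$. The pair $(L,\psi)$ is *calibrated* if $\delta_\psi(p)>0$ for all $p\in\Delta_n$. The surrogate $L$ is calibrated if such a link exists.

**Definition 2 (IE and strong IE).** $L$ satisfies *IE* if each $\Gamma_u$ lies in some $\gamma_r$. It satisfies *strong IE* (Khurana et al., 2025) if $\gamma(p)=\gamma(q)$ whenever $p$ and $q$ lie in a common $\Gamma_u$.

Calibration implies IE. To handle unattained minima, for $q\in\Delta_n^\circ$ we use the set of **optimal loss vectors**
$$Z(q)=\{z\in\operatorname{cl}L(\mathcal U):R(z,q)=0\}.$$
It contains $L(\Gamma(q))$. It is nonempty, because $L\ge0$ and $q$ has full support, so the loss vectors of a minimizing sequence are bounded. It also lies in the convex set
$$\partial H(q)=\{z\in\mathbb R^n:R(z,p)\ge0\text{ for all }p\in\Delta_n,\ R(z,q)=0\}.$$

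## 3 Motivating Examples and Main Results

### 3.1 Strong IE is neither necessary nor sufficient

**Example 1 (Calibration without strong IE).** Let $f$ be the Huber function with threshold 1. Khurana et al. (2025, Example 5) show that $L(u)=(f(u-2),\,u^2/2,\,f(u+2))$ is calibrated for three-class ordinal regression. Here $\Gamma_0=\{p:p_1=p_3\}$. This set contains $(0,1,0)$, where one target report is optimal, and $(\frac12,0,\frac12)$, where all three are. So strong IE fails.

**Example 2 (Strong IE without calibration).** Let $L(u)=(e^{-u_1},\,e^{-u_2},\,e^{u_1}+e^{u_2})$. Each $\Gamma_u$ is the single point proportional to $(e^{2u_1},e^{2u_2},1)$, so strong IE holds for every target. However, the report $(t,t)$ has regret $e^{-t}$ under both $(1,0,0)$ and $(0,1,0)$. Hence no link is calibrated for the 0-1 loss.

The offending level set in Example 2 belongs to the limiting loss vector $(0,0,\infty)$. This suggests testing limits of optimal vectors, while keeping track of the cell they come from.

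### 3.2 Closed indirect elicitation is equivalent to calibration

For $z\in[0,\infty]^n$, let $\Gamma_z=\{p:\langle p,z\rangle=H(p)\}$, with $0\cdot\infty=0$. Let $Z_r=\bigcup_{q\in\gamma_r^\circ}Z(q)$.

**Definition 3 (Closed IE).** $L$ satisfies *closed IE* if $\Gamma_z\subseteq\gamma_r$ for every $r$ and every $z$ in the closure of $Z_r$ in $[0,\infty]^n$.

Define the **gap functions**
$$g_r(p)=\inf_{z\in Z_r}R(z,p),\qquad g(p)=\inf_{r\notin\gamma(p)}g_r(p).$$
For fixed $p$, the map $z\mapsto\langle p,z\rangle$ is continuous on the compact space $[0,\infty]^n$. Closed IE therefore says exactly that $g(p)>0$ for all $p$.

**Theorem 1.** *A surrogate $L$ is calibrated with respect to $\ell$ if and only if it satisfies closed IE. Moreover:*

*(a) Every calibrated link has $\delta_\psi\le g$. The link*
$$\psi^*(u)=\min\{r:\ g_r(p)\le k\,R_L(u,p)\text{ for all }p\in\Delta_n\}$$
*is always well defined and has $\delta_{\psi^*}\ge g/k$. In general, no link improves on the factor $k$.*

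*(b) For any dense $D\subseteq\gamma_r^\circ$ and any choice of $z_q\in Z(q)$, we have $g_r(p)=\inf_{q\in D}R(z_q,p)$.*

*(c) Under Assumption 1, closed IE says that $\Gamma_u\subseteq\gamma_r$ for all $r$ and all $u\in\operatorname{cl}\Gamma(\gamma_r^\circ)$.*

*Proof sketch:* A calibrated link must output $r$ on reports whose loss vectors approach a point of $Z_r$. This gives $\delta_\psi\le g$. For the converse, the open cells are dense, so the sets $Z_r$ already determine $H$. By separation, every $L(u)$ is then a limit of vectors that dominate mixtures of points from these sets. Regret is affine in the loss vector, so $R_L(u,\cdot)\ge\sum_r\pi_rg_r$ for some $\pi\in\Delta_k$. One of the weights is at least $1/k$. The full proof is in Appendix B. ∎

By part (b), one minimizer for each generic distribution suffices. No optimization problem on a target boundary or a face of the simplex is needed to find these vectors.

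In particular, extend $H$ homogeneously. It is concave, hence differentiable at a dense set of $q$, and there $Z(q)=\{\nabla H(q)\}$. So $g_r(p)$ is the infimum of the Bregman divergence $\langle p,\nabla H(q)\rangle-H(p)$ over such $q\in\gamma_r^\circ$. Calibration can thus be read from the Bayes risk alone.

### 3.3 Strong IE does not need compactness

**Theorem 2.**

*(a) If $\gamma(p)=\gamma(q)$ whenever $H$ is affine on the segment $[p,q]$, then $L$ is calibrated.*

*(b) If every $\Gamma(p)$ is nonempty, then strong IE implies calibration.*

*(c) If $L$ is convex and every $\Gamma(p)$ is a singleton, then strong IE is equivalent to calibration.*

*Proof sketch:* If $g_r(p)=0$, then one sequence of loss vectors is asymptotically optimal both for $p$ and for some $q\in\gamma_r$. This makes $H$ affine on $[p,q]$. Any minimizer for the midpoint is then optimal at both ends. See Appendix C. ∎

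Part (b) answers the compactness question of Khurana et al., and it also drops convexity and differentiability. By Example 2, its remaining hypothesis cannot be dropped. Part (a) takes its place when minimizers do not exist.

### 3.4 Constant rank and IE imply calibration in every dimension

Let $\nabla L(u)$ denote the $n\times d$ Jacobian.

**Theorem 3.** *Let $L$ be convex and differentiable and satisfy IE. Then $L$ is calibrated in each of the following cases:*

*(a) Assumption 1 holds, and $\nabla L$ has constant rank on $\Gamma(\Delta_n)$.*

*(b) $d=1$, and $\Gamma(q)\neq\emptyset$ for all $q\in\Delta_n^\circ$.*

*Proof sketch:* A violation of closed IE can be moved onto a wall $W_{rs}$. At any report that is optimal on this wall, IE forces $b_{rs}$ into the range of the Jacobian. Under constant rank this property passes to limits, which rules out the violation. See Appendix C. ∎

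Khurana et al. compute that the Jacobian of their two-dimensional counterexample loses rank at the origin. Theorem 3 shows that every differentiable counterexample satisfying Assumption 1 must have such a change of rank.

### 3.5 Linear regret bounds are kinks along the walls

**Theorem 4.** *For any surrogate and any $c>0$, the following are equivalent.*

*(a) Some randomized link $\pi:\mathcal U\to\Delta_k$ satisfies $\sum_r\pi_r(u)R_\ell(r,p)\le c\,R_L(u,p)$ for all $u$ and $p$.*

*(b) $cH-H_\ell$ is concave on $\Delta_n$.*

*(c) For each wall $W_{rs}$ and each $q$ in a dense subset of it, $\partial H(q)$ contains two points with difference $b_{rs}/c$.*

*When these hold, some deterministic link satisfies $R_\ell(\psi(u),p)\le mc\,R_L(u,p)$, where $m=\max_{q\in\Delta_n^\circ}|\gamma(q)|$. In particular, $L$ is calibrated.*

*Proof sketch:* The main step is from (c) to (a). Move along a segment from a generic point of $\gamma_r^\circ$ to $p$. The loss under $p$ of the current optimal vector never increases, and at each wall it falls by at least $1/c$ times the fall in target loss. Hence $g_r\ge R_\ell(r,\cdot)/c$, and the mixture from Theorem 1 is the required link. See Appendix D. ∎

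Cao et al. (2025) prove (a) for Fenchel–Young losses whose entropy is a concave function plus the target Bayes risk. Theorem 4 shows that, up to scale, every surrogate with a linear bound has a Bayes risk of this form.

## 4 Applications

### 4.1 Verifying calibration

The next two conclusions are known. They illustrate cases that the earlier strong IE theorem does not cover.

**Example 3 (Polyhedral surrogates).** A polyhedral surrogate has a finite set of reports that contains a minimizer for every $p$ (Appendix E). Choose each $z_q$ from the loss vectors of this set. By Theorem 1(b), $g_r(p)$ is then a minimum of finitely many regrets, each of a report that is optimal somewhere in $\gamma_r^\circ$. Under IE, each of these regrets is positive when $p\notin\gamma_r$. This recovers the equivalence of Finocchiaro et al. (2024).

**Example 4 (Squared hinge).** Let $L(u)_y=(1-u_y)_+^2+\sum_{j\ne y}(1+u_j)_+^2$. Its sets of minimizers can be unbounded. If $u\in\Gamma(p)$, then $2p_j-1$ equals $u_j$ clipped to $[-1,1]$. Each level set therefore has at most one point, and Theorem 2(b) gives calibration for every target.

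### 4.2 Design of smooth low-dimensional surrogates

Let $\xi$ be a random vector with a $C^\infty$ density supported in the open unit ball of $\mathbb R^d$. For polyhedral $L$, the mollified loss $L^\eta(u)=\mathbb E\,L(u+\eta\xi)$ is convex and $C^\infty$, and has a Lipschitz gradient.

**Theorem 5.** *Let $L$ be a polyhedral surrogate satisfying IE. There are $\eta_0,c>0$ such that, for all $0<\eta\le\eta_0$, the surrogate $L^\eta$ satisfies the conditions of Theorem 4 with constant $c$.*

*Proof sketch:* At a generic point of a wall, $L$ has a segment of minimizers along which the loss vector moves in the direction $b_{rs}$. A piece of this segment survives mollification, after a shift of size $O(\eta)$. The shift is bounded uniformly over the wall, even near the boundary of the simplex. See Appendix E. ∎

Orderable targets have one-dimensional polyhedral surrogates (Finocchiaro et al., 2020), and Khurana et al. (2025, Theorem 4) construct differentiable ones. Theorem 5 gives this passage from polyhedral to smooth in every dimension.

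We apply it to the abstain loss. Its reports are $[n]\cup\{\bot\}$, with $\ell(i)_y=\mathbf 1[i\ne y]$ and $\ell(\bot)_y=\alpha$.

**Theorem 6.** *Let $n\ge3$ and $0<\alpha\le1/2$. The abstain loss has a convex $C^\infty$ calibrated surrogate with a linear regret bound, of dimension $2$ if $\alpha<1/2$ and of dimension $4$ if $\alpha=1/2$. It has no convex calibrated surrogate of dimension $1$.*

*Proof sketch:* For $\alpha<1/2$, put $\theta=\alpha/(1-\alpha)$ and $\beta=(1-\theta)/2$, and define
$$L(x,t)_y=\max\{\,|x-y|-\beta+(1-\alpha)t,\ \ \theta|x-y|-\alpha t,\ \ -1\,\}.\tag{1}$$
A label of probability at least $1-\alpha$ is the median, so one coordinate can locate the only candidate and the other can test it. When $q_i=1-\alpha$, all reports $(i,t)$ with $|t|\le\beta$ are optimal, which is condition (c) of Theorem 4. For $\alpha=1/2$, we place the labels on a circle instead of a line. We then apply Theorem 5. See Appendix F. ∎

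## 5 Discussion and Future Directions

Closed IE decides calibration for all surrogates that are bounded below. The known equivalences for polyhedral, one-dimensional and strongly convex surrogates all follow from it.

**Computing links.** The link $\psi^*$ is a Borel function of $L(u)$, since each condition in its definition is closed in $L(u)$. It involves an optimization over the simplex, and we make no claim that it can be computed efficiently.

**Prediction dimension.** For the abstain loss with $\alpha=1/2$ and large $n$, we do not determine whether the least dimension is two, three or four. It would also be useful to know whether a convex surrogate satisfying IE can always be replaced by a calibrated one of the same dimension.

## A Optimal Loss Vectors and Target Cells

Let $S=\{z\in\mathbb R^n:R(z,p)\ge0\text{ for all }p\in\Delta_n\}$. This closed set contains $L(\mathcal U)$ and every $\partial H(q)$. Testing at the vertices of the simplex shows that $S\subseteq\mathbb R^n_+$. Part (iii) of the next lemma is the familiar order sensitivity of proper losses (see Vernet et al., 2011).

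**Lemma 1.**

*(i) If $q_j\to p$ in $\Delta_n$, $z_j\in S$ and $R(z_j,q_j)\to0$, then $R(z_j,p)\to0$.*

*(ii) If $q_j\to q$ in $\Delta_n^\circ$ and $z_j\in Z(q_j)$, then $(z_j)$ is bounded and its limit points lie in $Z(q)$. The same holds with $\partial H$ in place of $Z$.*

*(iii) Let $q\in\Delta_n^\circ$, $p\in\Delta_n$ and $q'=(1-t)q+tp$ with $0<t<1$. If $z\in\partial H(q)$ and $z'\in\partial H(q')$, then $\langle p,z'\rangle\le\langle p,z\rangle$.*

*Proof.* (i) For large $j$, let $\lambda_j=\max_{y:p_y>0}p_y/q_{j,y}$. Then $\lambda_j\to1$. Since $z_j\ge0$,
$$H(p)\le\langle p,z_j\rangle\le\lambda_j\langle q_j,z_j\rangle=\lambda_j\big(H(q_j)+o(1)\big).$$
As an infimum of linear functions, $H$ is upper semicontinuous. So $\limsup H(q_j)\le H(p)$, and the claim follows.

(ii) We have $0\le z_{j,y}\le H(q_j)/q_{j,y}$, which is bounded. Now apply (i), and use that $\operatorname{cl}L(\mathcal U)$ and $S$ are closed.

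(iii) Optimality gives $\langle q',z'-z\rangle\le0\le\langle q,z'-z\rangle$. Since $tp=q'-(1-t)q$, we get $\langle p,z'-z\rangle\le0$. ∎

**Lemma 2.** *Fix $p\in\Delta_n$ and $r\in\mathcal R$. There is a dense set $D_{r,p}\subseteq\gamma_r^\circ$ with the following property. For $q\in D_{r,p}$, write $q(t)=(1-t)q+tp$. Then there are $J\ge0$, times $0<t_1<\dots<t_J<1$ and reports $r=r_0,\dots,r_J$ such that $r_J\in\gamma(p)$ and*
$$q(t_i)\in W_{r_{i-1}r_i},\qquad\langle p,b_{r_{i-1}r_i}\rangle>0\qquad(1\le i\le J).$$

*Proof.* The vectors $\ell(s)$ are distinct. No three are collinear, since the middle one could never be uniquely optimal. So for distinct $s,s',s''$, the subspace $V_{ss's''}=\{b_{ss'},b_{ss''}\}^\perp$ has dimension $n-2$.

Obtain $D_{r,p}$ by removing from $\gamma_r^\circ$ all the subspaces $b_{ss'}^\perp$ and $V_{ss's''}+\mathbb Rp$. These are finitely many proper linear subspaces of $\mathbb R^n$, so $D_{r,p}$ is dense.

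Let $q\in D_{r,p}$. For $t<1$, the point $q(t)$ has full support, and no three reports tie there. Each function $t\mapsto\langle q(t),b_{ss'}\rangle$ is affine and nonzero at $t=0$. It therefore vanishes at most once, and changes sign if it does.

Let $t_1<\dots<t_J$ be the times in $(0,1)$ at which two reports are optimal. At $t_i$ the optimal report changes from $r_{i-1}$ to some $r_i$. The function $\langle q(t),b_{r_{i-1}r_i}\rangle$ passes from negative to positive there, so it is positive at $t=1$. Finally, $r_J\in\gamma(p)$ by continuity. ∎

## B Equivalence of Closed Indirect Elicitation and Calibration

The next lemma rests on the classical principle that generic supporting points determine a convex set (compare Rockafellar, 1970, Theorem 25.6).

**Lemma 3.** *For every $u\in\mathcal U$ there is $\pi\in\Delta_k$ such that $\sum_r\pi_rg_r(p)\le R_L(u,p)$ for all $p\in\Delta_n$.*

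*Proof.* Let $C$ be the closure of $\operatorname{conv}(\bigcup_rZ_r)+\mathbb R^n_+$. Then $C\subseteq S$. Every $p\in\Delta_n$ is a limit of points in the open cells, so Lemma 1(i) gives $\inf_{z\in C}\langle p,z\rangle=H(p)$.

Suppose that $L(u)\notin C$. Strict separation gives $p\ne0$ with $\langle p,L(u)\rangle<\inf_{z\in C}\langle p,z\rangle$. Since $C+\mathbb R^n_+=C$, we have $p\ge0$, and we may scale $p$ into $\Delta_n$. Then $\langle p,L(u)\rangle<H(p)$, which is impossible.

Hence $L(u)\in C$, and we can write
$$L(u)=\lim_{j\to\infty}\Big(\sum_r\pi_{j,r}z_{j,r}+w_j\Big),\qquad\pi_j\in\Delta_k,\quad z_{j,r}\in\operatorname{conv}Z_r,\quad w_j\ge0.$$
Pass to a subsequence along which $\pi_j\to\pi$. For every $p$, the $j$th vector has regret at least $\sum_r\pi_{j,r}g_r(p)$. Each $g_r(p)$ is finite because $Z_r\ne\emptyset$. Letting $j\to\infty$ proves the lemma. ∎

*Proof of Theorem 1.* **Part (a) and the equivalence.** Let $\psi$ be calibrated, $q\in\gamma_r^\circ$ and $z\in Z(q)$. Choose $u_j$ with $L(u_j)\to z$. Then $R_L(u_j,q)\to0$, so $\psi(u_j)=r$ for large $j$. If $r\notin\gamma(p)$, it follows that
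$$\delta_\psi(p)\le\lim_jR_L(u_j,p)=R(z,p).$$
Taking the infimum over $z$, $q$ and $r$ gives $0<\delta_\psi(p)\le g(p)$. So calibration implies closed IE.

Conversely, fix $u$ and take $\pi$ from Lemma 3. Some $r$ has $\pi_r\ge1/k$. The gap functions are nonnegative, so $g_r\le kR_L(u,\cdot)$, and $\psi^*(u)$ is well defined. If $\psi^*(u)\notin\gamma(p)$, then
$$R_L(u,p)\ge g_{\psi^*(u)}(p)/k\ge g(p)/k.$$
Thus $\delta_{\psi^*}\ge g/k$, and closed IE implies calibration.

For sharpness, let $\ell$ be the 0-1 loss, so that $k=n$. Take $\mathcal U=\Delta_n$ and $L(u)=\mathbf 1-u$. Then $Z_r=\{\ell(r)\}$ and $g_r=R_\ell(r,\cdot)$. Given any link, let $r$ be the image of the uniform vector $u$, and let $p$ be uniform on the labels other than $r$. Then
$$g(p)=\frac1{n-1},\qquad\delta_\psi(p)\le R_L(u,p)=\frac1{n(n-1)}.$$

**Part (b).** The infimum over $D$ is clearly at least $g_r(p)$. For the reverse inequality, let $q\in\gamma_r^\circ$ and $z\in Z(q)$. For small $t>0$, the point $q'=(1-t)q+tp$ lies in $\gamma_r^\circ$. Choose $q_j\in D$ converging to $q'$. By Lemma 1(ii), a subsequence of $z_{q_j}$ converges to some $z'\in Z(q')$. By Lemma 1(iii),
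$$\inf_jR(z_{q_j},p)\le R(z',p)\le R(z,p).$$

**Part (c).** A finite convex function with a nonempty bounded set of minimizers has bounded sublevel sets (Rockafellar, 1970, Corollary 8.7.1). Since $L\ge0$, Assumption 1 therefore makes all sublevel sets of each continuous function $\langle p,L(\cdot)\rangle$ compact. Hence $Z(q)=L(\Gamma(q))$. For the same reason, $g_r(p)=0$ if and only if $\operatorname{cl}\Gamma(\gamma_r^\circ)$ meets $\Gamma(p)$. This is the claim. ∎

## C Consequences for IE and Strong IE

*Proof of Theorem 2.* (a) Suppose that $g_r(p)=0$. By Theorem 1, it suffices to show that $r\in\gamma(p)$. Choose $q_j\in\gamma_r^\circ$ and $z_j\in Z(q_j)$ with $R(z_j,p)\to0$. Along a subsequence, $q_j\to q\in\gamma_r$. Lemma 1(i) gives $R(z_j,q)\to0$. For $\lambda\in[0,1]$,
$$H(\lambda p+(1-\lambda)q)\le\lim_j\langle\lambda p+(1-\lambda)q,z_j\rangle=\lambda H(p)+(1-\lambda)H(q).$$
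Concavity gives the reverse inequality. So $H$ is affine on $[p,q]$, and $r\in\gamma(q)=\gamma(p)$.

(b) Suppose that $H$ is affine on $[p,q]$, and take $u\in\Gamma(\frac{p+q}2)$. Then
$$R_L(u,p)+R_L(u,q)=2R_L\big(u,\tfrac{p+q}2\big)=0.$$
So $p,q\in\Gamma_u$, and strong IE gives $\gamma(p)=\gamma(q)$. Now apply (a).

(c) Sufficiency is (b). For necessity, note that Assumption 1 holds. Let $L$ be calibrated, let $p,q\in\Gamma_u$, and let $r\in\gamma(q)$. Choose $q_j\in\gamma_r^\circ$ converging to $q$, and let $u_j\in\Gamma(q_j)$. By Lemma 1(i), $R_L(u_j,q)\to0$. Sublevel sets are compact and $\Gamma(q)=\{u\}$, so $u_j\to u$. Theorem 1(c) now gives $p\in\gamma_r$. Thus $\gamma(q)\subseteq\gamma(p)$, and equality follows by symmetry. ∎

**Lemma 4.** *Let $L$ be convex and differentiable and satisfy IE. If $w\in W_{rs}$ and $u\in\Gamma(w)$, then $b_{rs}$ lies in the range of $\nabla L(u)$.*

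*Proof.* Let $N=\ker\nabla L(u)^\top$. First-order optimality gives $\Gamma_u=N\cap\Delta_n$. This set contains $w$, so by IE it lies in $\gamma_r$ or in $\gamma_s$. The functional $\langle\cdot,b_{rs}\rangle$ therefore does not change sign on $N\cap\mathbb R^n_+$. That set is a neighborhood of $w$ in $N$, and the functional vanishes at $w$. So it vanishes on $N$, which means that $b_{rs}\in N^\perp=\operatorname{range}\nabla L(u)$. ∎

*Proof of Theorem 3.* Suppose that $L$ is not calibrated. By Theorem 1, $g_r(p)=0$ for some $r\notin\gamma(p)$. By Theorem 1(b), there are $q_j\in D_{r,p}$ and $z_j\in Z(q_j)$ with $R(z_j,p)\to0$.

Since $r\notin\gamma(p)$, Lemma 2 gives a first wall point $w_j$ on the segment from $q_j$ to $p$. Along a subsequence, all $w_j$ lie in one wall $W_{rs}$, and
$$\langle p,b_{rs}\rangle>0.\tag{2}$$
For any choice of $u_j\in\Gamma(w_j)$, Lemma 1(iii) gives $R_L(u_j,p)\le R(z_j,p)\to0$.

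It suffices to find $u\in\Gamma(p)$ with $b_{rs}\in\operatorname{range}\nabla L(u)$. Indeed, $\nabla L(u)^\top p=0$ then contradicts (2).

(a) Sublevel sets are compact, so along a subsequence $u_j\to u\in\Gamma(p)$. Let $\rho$ be the common rank. By Lemma 4, the augmented matrices $[\nabla L(u_j)\mid b_{rs}]$ have rank $\rho$. Gradients of differentiable convex functions are continuous, and rank cannot increase in a limit. So $[\nabla L(u)\mid b_{rs}]$ has rank at most $\rho=\operatorname{rank}\nabla L(u)$, as required.

(b) By Lemma 4, the single column $\nabla L(u_1)$ is a nonzero multiple of $b_{rs}$. So $u_1$ is optimal on all of $W_{rs}$, and we may choose $u_j=u_1$ for every $j$. Then $u_1\in\Gamma(p)$, as required. ∎

## D Linear Regret Bounds

*Proof of Theorem 4.* For $\pi\in\Delta_k$, write $\ell(\pi)=\sum_r\pi_r\ell(r)$.

**(a) implies (b).** Let $w(u)=cL(u)-\ell(\pi(u))$. By (a) and the definition of $H_\ell$,
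$$cH(p)-H_\ell(p)\le\langle p,w(u)\rangle\le c\langle p,L(u)\rangle-H_\ell(p).$$
Taking the infimum over $u$ shows that $cH-H_\ell$ is an infimum of linear functions.

**(b) implies (c).** Let $q\in W_{rs}$. A concave function has a supergradient at each relative interior point of its domain, and affine functions on $\Delta_n$ are restrictions of linear ones. So there is $w$ with $\langle p,w\rangle\ge cH(p)-H_\ell(p)$ for all $p$, with equality at $q$. Then $(w+\ell(r))/c$ and $(w+\ell(s))/c$ both lie in $\partial H(q)$.

**(c) implies (a).** By Lemma 1(ii), the property in (c) holds at every point of every wall. Fix $p$, $r$, $q\in D_{r,p}$ and $z\in Z(q)$. With the notation of Lemma 2, choose $z_i^-,z_i^+\in\partial H(q(t_i))$ such that $z_i^--z_i^+=b_{r_{i-1}r_i}/c$. Set $z_0^+=z$. Lemma 1(iii) gives
$$\langle p,z_{i-1}^+\rangle\ge\langle p,z_i^-\rangle=\langle p,z_i^+\rangle+\langle p,b_{r_{i-1}r_i}\rangle/c.$$
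Sum over $i$, and use $\langle p,z_J^+\rangle\ge H(p)$ and $r_J\in\gamma(p)$. This yields $R(z,p)\ge R_\ell(r,p)/c$. By Theorem 1(b), $g_r(p)\ge R_\ell(r,p)/c$. Lemma 3 now gives (a).

**The deterministic link.** Fix $u$. Let $\pi'\in\Delta_k$ minimize $\langle\mathbf 1,\ell(\pi')\rangle$ subject to $\ell(\pi')\le\ell(\pi(u))$. By linear programming duality, there is $\lambda\in\mathbb R^n_+$ such that $\pi'$ minimizes $\langle\mathbf 1+\lambda,\ell(\cdot)\rangle$ over all of $\Delta_k$. So $\pi'$ is supported on $\gamma(q)$, where $q\in\Delta_n^\circ$ is proportional to $\mathbf 1+\lambda$. Hence some $r$ has $\pi'_r\ge1/m$, and for all $p$,
$$\tfrac1mR_\ell(r,p)\le\langle p,\ell(\pi')\rangle-H_\ell(p)\le c\,R_L(u,p).$$
Let $\psi(u)$ be the least $r$ with $R_\ell(r,\cdot)\le mc\,R_L(u,\cdot)$. ∎

## E Smoothing Polyhedral Surrogates

We use the Minkowski–Weyl theorem, which says that every polyhedron is the sum of a polytope and a polyhedral cone.

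A polyhedral $L\ge0$ is affine on each of finitely many polyhedra that cover $\mathbb R^d$. On each of them, no component can decrease along the cone. The vertices of the polytopes therefore form a finite set $A$ that meets every $\Gamma(p)$. This is the finite representative set of Finocchiaro et al. (2024).

**Lemma 5.** *Let $\sigma(x)_y=\max_{h\in K_y}\langle h,x\rangle$ for finite nonempty sets $K_y\subset\mathbb R^d$, and let $F(x)=\mathbb E\,\sigma(x+\xi)$. There is $M<\infty$ such that, for every $q\in\Delta_n$ with $\langle q,\sigma(\cdot)\rangle\ge0$, the function $\langle q,F(\cdot)\rangle$ has a critical point of norm at most $M$.*

*Proof.* Consider the unit vectors $\nu=(h-h')/\|h-h'\|$, where $h\ne h'$ lie in a common $K_y$. Let $\chi(x)_\nu$ be $\langle\nu,x\rangle$ clipped to $[-1,1]$.

Since $\sigma$ is Lipschitz, $\nabla F(x)=\mathbb E\,\nabla\sigma(x+\xi)$. Almost surely, $\nabla\sigma(x+\xi)$ is determined by the signs of the numbers $\langle\nu,x+\xi\rangle$. Since $\|\xi\|<1$, these are also the signs of $\chi(x)_\nu+\langle\nu,\xi\rangle$. So $\nabla F(x)$ depends only on $\chi(x)$.

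The map $\chi$ is bounded, and it is affine on each of finitely many polyhedra that cover $\mathbb R^d$. On each of them it must be constant along the cone. So $\chi$, and hence $\nabla F$, takes all its values on some closed ball about the origin. Let $M$ be the radius of this ball.

Now $f=\langle q,F\rangle$ is smooth and nonnegative. At a minimizer of $f(x)+\varepsilon\sqrt{1+\|x\|^2}$ we have $\|\nabla f\|\le\varepsilon$. So $\inf\|\nabla f\|=0$, and by compactness this infimum is attained on the ball. ∎

*Proof of Theorem 5.* **Step 1: a segment of minimizers.** Fix a nonempty wall $W_{rs}$. Remove from it the hyperplanes $(L(a)-L(a'))^\perp$ for all $a,a'\in A$ with $L(a)-L(a')\notin\mathbb Rb_{rs}$. The positive multiples of points of $W_{rs}$ form an open subset of $b_{rs}^\perp$, and each removed hyperplane meets $b_{rs}^\perp$ in a proper subspace. So a dense subset of the wall remains. Let $q$ lie in this subset.

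Approach $q$ from within $\gamma_r^\circ$. Since $A$ is finite and level sets are closed, some $a\in A\cap\Gamma(q)$ is also optimal at a point of $\gamma_r^\circ$. Likewise, some $a'\in A\cap\Gamma(q)$ is optimal at a point of $\gamma_s^\circ$. IE implies that $L(a)\ne L(a')$. Their difference is orthogonal to $q$, so by the choice of $q$,
$$L(a)-L(a')=\kappa\,b_{rs}\quad\text{with }\kappa\ne0.$$
The constants $\kappa,\rho,\tau,M$ in this proof depend only on $(r,s,a,a')$, which ranges over a finite set.

**Step 2: the local model.** Put $u_0=(a+a')/2$ and $v=a-a'$. Write each $L(\cdot)_y$ as a maximum of finitely many affine functions, and let $K_y$ consist of the gradients of those active at $u_0$. With $\sigma$ as in Lemma 5, there is $\rho>0$ such that
$$L(u_0+x)=L(u_0)+\sigma(x)\qquad(\|x\|\le\rho).$$
Since $u_0\in\Gamma(q)$ and $\sigma$ is positively homogeneous, $\langle q,\sigma(\cdot)\rangle\ge0$.

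The function $\langle q,L\rangle$ is constant on $[a,a']$, and $q$ has full support. So each convex component of $L$ is affine on this segment. Every $h\in K_y$ is a subgradient at its midpoint, and hence $\langle h,v\rangle=\kappa(b_{rs})_y$. It follows that
$$F(x+tv)=F(x)+t\kappa\,b_{rs}\qquad(x\in\mathbb R^d,\ t\in\mathbb R).\tag{3}$$
By homogeneity of $\sigma$, we also have
$$L^\eta(u)=L(u_0)+\eta F\big((u-u_0)/\eta\big)\qquad(\|u-u_0\|<\rho-\eta).\tag{4}$$

**Step 3: the segment survives.** By Lemma 5, $\langle q,F\rangle$ has a critical point $x$ with $\|x\|\le M$. Let $\tau=\rho/(2\|v\|)$, and suppose that $\eta(M+1)<\rho/2$. Then the points $u_\pm=u_0+\eta x\pm\tau v$ lie in the open ball of (4).

By (3), $\nabla F$ is invariant under translation along $v$. So both points are critical for the convex function $\langle q,L^\eta\rangle$, and both minimize it. By (3) and (4),
$$L^\eta(u_+)-L^\eta(u_-)=2\tau\kappa\,b_{rs}.$$
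The set $\partial H(q)$ for $L^\eta$ is convex. It therefore contains two points with difference $b_{rs}/c$ whenever $c\ge1/(2\tau|\kappa|)$. Choose $\eta_0$ and $c$ to suit all of the finitely many quadruples $(r,s,a,a')$. Then condition (c) of Theorem 4 holds. ∎

## F The Abstain Loss

*Proof of Theorem 6.* For $n\ge3$ and $0<\alpha\le1/2$, the target is non-redundant. A label $i$ can be optimal only if $q_i\ge1-\alpha\ge1/2$. Under full support, this holds for at most one label. So the only walls are
$$W_{i\bot}=\{q\in\Delta_n^\circ:q_i=1-\alpha\}.$$
The vector $b_{i\bot}$ equals $-\alpha$ in coordinate $i$ and $1-\alpha$ elsewhere.

For the upper bounds, it suffices to give polyhedral surrogates that satisfy condition (c) of Theorem 4. They are then calibrated, hence satisfy IE, and Theorem 5 applies.

**The case $\alpha<1/2$.** Take $L$ from (1), and let $|t|\le\beta$. At $(i,t)$, the first term of (1) minus the second equals $2\beta|i-y|-\beta+t$. This is nonpositive for $y=i$ and nonnegative for $y\ne i$. The second term exceeds $-1$ there. Hence
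$$L(i,t)_i=-\alpha t,\qquad L(i,t)_y=|i-y|-\beta+(1-\alpha)t\quad(y\ne i).\tag{5}$$

Let $q\in W_{i\bot}$, so that $\sum_{y\ne i}q_y=\alpha=(1-\alpha)\theta$. For every $(x,t)\in\mathbb R^2$,
$$\begin{aligned}\langle q,L(x,t)\rangle&\ge(1-\alpha)\big(\theta|x-i|-\alpha t\big)+\sum_{y\ne i}q_y\big(|x-y|-\beta+(1-\alpha)t\big)\\&=\sum_{y\ne i}q_y\big(|x-i|+|x-y|-\beta\big)\ \ge\ \sum_{y\ne i}q_y\big(|i-y|-\beta\big).\end{aligned}$$
By (5), equality holds at $(i,\pm\beta)$, and $L(i,\beta)-L(i,-\beta)=2\beta\,b_{i\bot}$. So condition (c) holds with $c=1/(2\beta)=(1-\alpha)/(1-2\alpha)$.

**The case $\alpha=1/2$.** Choose distinct points $a_1,\dots,a_n$ on the unit circle in $\mathbb R^2$, and let $d_{ij}=\|a_i-a_j\|$. For $(x,w)\in\mathbb R^2\times\mathbb R^2$ and $i\neq j$, define
$$f_{ij}(x,w)=\frac{\langle x-a_i,a_j-a_i\rangle}{d_{ij}}+\frac{2\langle w,a_j-a_i\rangle}{d_{ij}^2},\qquad L(x,w)_i=\max\Big\{-1,\ \max_{j\ne i}f_{ij}(x,w)\Big\}.$$
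Then $f_{ij}+f_{ji}=d_{ij}$ identically. So for $q\in W_{i\bot}$,
$$\langle q,L(x,w)\rangle=\sum_{j\ne i}q_j\big(L(x,w)_i+L(x,w)_j\big)\ge\sum_{j\ne i}q_jd_{ij}.\tag{6}$$

Now evaluate at $(a_i,ta_i)$. Since $2\langle a_i,a_j-a_i\rangle=-d_{ij}^2$, we have $f_{ij}=-t$ and $f_{ji}=d_{ij}+t$ for every $j\ne i$. For $l\notin\{i,j\}$, the points $a_i,a_j,a_l$ are not collinear, so Cauchy–Schwarz gives $f_{jl}(a_i,0)<d_{ij}$. By continuity, there is $\tau\in(0,1)$ such that, for all $i$ and all $|t|\le\tau$,
$$L(a_i,ta_i)_i=-t,\qquad L(a_i,ta_i)_j=d_{ij}+t\quad(j\ne i).$$
These reports attain equality in (6). The loss vectors at $t=\tau$ and $t=-\tau$ differ by $4\tau\,b_{i\bot}$. So condition (c) holds with $c=1/(4\tau)$.

**The lower bound.** Suppose that $L$ is convex, $d=1$, and $(L,\psi)$ is calibrated. For each $p$, the set $I_p=\{u:R_L(u,p)<\delta_\psi(p)\}$ is a nonempty interval with $\psi(I_p)\subseteq\gamma(p)$. The intervals for the point masses $e_1,e_2,e_3$ are therefore disjoint. After relabeling, $I_{e_2}$ lies between the other two.

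We claim that $I_{p'}$ meets $I_p$ whenever $p'$ is close enough to $p$. Indeed, let $p_j\to p$, and choose $u_j\in I_{p_j}$ with $R_L(u_j,p_j)<1/j$. By Lemma 1(i), $u_j\in I_p$ for large $j$.

For $p\in[e_1,e_3]$ we have $2\notin\gamma(p)$, so $I_p$ lies entirely on one side of $I_{e_2}$. By the claim, this side is locally constant along the segment. But it differs at the two endpoints, a contradiction. ∎
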